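\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}

\title{A Direct Proof of the Existence Criterion for the MLE\\ in the Degree Distribution Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion for existence of the maximum likelihood estimator in the $1$K model, the exponential family of random graphs whose sufficient statistic is the degree distribution. Existence follows from one inequality: the likelihood is at most the ratio of the smallest degree weight to the largest. Non-existence follows by halving some of the weights. The proof needs no polytope and no theory of exponential families. The criterion of Sadeghi and Rinaldo is obtained as stated when the number $n$ of nodes is even or $n=3$. For every odd $n\geq5$ their conditions are necessary but, as a counterexample shows, not sufficient, and we prove the corrected equivalence.
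\end{abstract}

\section{Introduction and background}

\paragraph{Introduction.}
The \emph{$1$K model} is the exponential random graph model that depends on a network only through its number of nodes of each degree. Sadeghi and Rinaldo \cite{SR} formulated it as a statistical counterpart of the $d$K-graphs of \cite{MKFV}. Their main result, Theorem 1 of \cite{SR}, concerns the samples for which the maximum likelihood estimator (MLE) exists.

The known route to such a result has three stages. One first invokes the theorem that the MLE exists exactly when the average sufficient statistic is in the relative interior of the \emph{model polytope}, the convex hull of the possible statistics; see \cite{BN}. One then finds the vertices of this polytope. Finally, one passes from the vertices to inequalities for the interior. This is the plan of \cite{SR}. In different coordinates, the polytope had already been determined by Bhattacharya, Friedland and Peled \cite[Theorems 2.1 and 2.2]{BFP}, including the facet that bounds the number of nodes of odd degree. Its vertices were also found by Onn \cite[Theorem 2.1]{Onn}. The criterion proved below can therefore be deduced from \cite{BN} and \cite{BFP}, and that is the simplest correct derivation we know from earlier work.

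\paragraph{Contributions.}
We replace all three stages by a comparison of the normalizing constant with one of its terms. Apart from an explicit construction of two graphs, the proof uses only that the degrees of a graph have an even sum and that a continuous function attains its maximum on a closed cube. We also show that the statement in \cite{SR} needs a correction for odd $n\geq5$: the bound imposed there on each odd degree separately has to be imposed on all odd degrees together. Every other implication in that statement is proved as it stands.

Several ingredients are not ours. The graphs we use are those that give the vertices of the polytope in \cite{BFP,SR,Onn}. Proving existence by showing that the likelihood vanishes at the boundary of the parameter space goes back to work on paired comparisons \cite{Zer,Ford}. Bogdan, Bosy and Skalski \cite[Theorem 2.2]{BBS} prove a general criterion for finite exponential families in a similar spirit, bounding the normalizing constant by its largest term in one direction and improving an arbitrary parameter in the other. Their criterion must still be verified for each model. What we add is the explicit inequality \eqref{eq:key}, which makes both a general criterion and its verification unnecessary.

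\paragraph{Basic definitions and concepts.}
Fix $n\geq2$, and let $\mathcal G_n$ be the set of simple undirected graphs on $n$ labelled nodes. For $g\in\mathcal G_n$, write $d_v(g)$ for the degree of the node $v$ and $n_k(g)$ for the number of nodes of degree $k$. A sample $g_1,\dots,g_m\in\mathcal G_n$, where $m\geq1$, has $mn$ \emph{observed nodes}, $n$ from each graph. We put $\bar n_k=\frac1m\sum_{i=1}^m n_k(g_i)$, so that $\sum_{k=0}^{n-1}\bar n_k=n$.

\paragraph{Structure of the paper.}
Section 2 writes the likelihood as a product over observed nodes, constructs the two graphs, and proves the criterion. It then compares the result with the statement in \cite{SR} and treats samples in which some degrees are missing.

\section{The $1$K model}

\paragraph{The exponential family form.}
Give each degree $k\in\{0,\dots,n-1\}$ a weight $p_k>0$. The model is
\[
P_p(g)=\frac{w_p(g)}{Z(p)},\qquad
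w_p(g)=\prod_{v}p_{d_v(g)},\qquad
Z(p)=\sum_{h\in\mathcal G_n}w_p(h).
\]
Multiplying all the weights by a positive constant does not change $P_p$. With $\alpha_k=\log(p_k/p_{n-1})$, the probability of $g$ is proportional to $\exp\{\sum_{k=0}^{n-2}\alpha_kn_k(g)\}$, and $\alpha$ ranges over $\mathbb R^{n-1}$. This is the parametrization of \cite{SR}.

The likelihood of $m$ iid observations is
\[
L(p)=\frac{W(p)}{Z(p)^m},\qquad W(p)=\prod_{i=1}^m\prod_v p_{d_v(g_i)}.
\]
Thus $W(p)$ has one factor for each observed node. The MLE \emph{exists} if $L$ attains its supremum on $(0,\infty)^n$, or equivalently at some $\alpha\in\mathbb R^{n-1}$.

\paragraph{Existence of the maximum likelihood estimator.}
We begin with the two graphs. The first is the classical circulant graph (see, e.g., \cite{Har}), and the second comes from it by the rerouting of a matching used in \cite{SR}.

\begin{lemma}\label{lem}
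Let $0\leq k,l\leq n-1$. If $kn$ is even, some $R_k\in\mathcal G_n$ has all degrees equal to $k$. If $kn$ is odd and $l$ is even, some $R_{kl}\in\mathcal G_n$ has $n-1$ nodes of degree $k$ and one of degree $l$.
\end{lemma}

\begin{proof}
For $R_k$, space the nodes evenly on a circle. Join each to the $\lfloor k/2\rfloor$ nearest nodes on either side and, if $k$ is odd (so that $n$ is even), to the opposite node. These $k$ neighbours are distinct because $\lfloor k/2\rfloor<n/2$.

If $kn$ is odd, then $k\leq n-2$, so we can draw this $k$-regular graph on $n-1$ nodes. It contains $(n-1)/2$ diameters, no two sharing an endpoint. Put the last node at the centre, and replace $l/2$ of the diameters by their two radii. The result is $R_{kl}$.
\end{proof}

\begin{theorem}\label{thm}
In the $1$K model, the MLE based on $g_1,\dots,g_m$ exists if and only if
\begin{description}
\item[(A)] each of $0,\dots,n-1$ is the degree of some observed node; and
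\item[(B)] if $n$ is odd, more than $m$ observed nodes have even degree.
\end{description}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume (A) and (B). Scale $p$ so that its largest weight is $p_k=1$. We claim that
\begin{equation}\label{eq:key}
L(p)\leq\min_j p_j .
\end{equation}
Every factor of $W(p)$ is at most $1$, and by (A) one of them equals $\min_jp_j$. Set that factor aside. If $kn$ is even, then $Z(p)\geq w_p(R_k)=1$, which gives \eqref{eq:key}. If $kn$ is odd, let $p_l$ be the largest weight with an even index. By (B), at least $m$ of the remaining factors are at most $p_l$, so $W(p)\leq p_l^m\min_jp_j$. Since $Z(p)\geq w_p(R_{kl})=p_l$, we again have \eqref{eq:key}.

Let $c=L(1,\dots,1)>0$. By \eqref{eq:key}, every $p$ with $L(p)\geq c$ lies, after scaling, in the cube $[c,1]^n$. The maximum of the continuous function $L$ on this cube is therefore a global maximum.

\emph{Necessity.} We show that if either condition fails, then every $p$ can be improved. If no observed node has degree $j$, halve $p_j$. This leaves $W$ unchanged. It strictly decreases $Z$, because some graph in $\mathcal G_n$ has a node of degree $j$. Hence $L$ strictly increases.

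If $n$ is odd and at most $m$ observed nodes have even degree, halve all the weights with an even index. This multiplies $W$ by at least $2^{-m}$. Every $h\in\mathcal G_n$ has a node of even degree, because $n$ is odd and the degree sum is even. So each term of $Z$ is multiplied by at most $1/2$, and the term of the empty graph by $2^{-n}<1/2$. Thus $Z^m$ is multiplied by less than $2^{-m}$, and again $L$ strictly increases.
\end{proof}

\begin{coro}
There is no MLE when $m=1$. Whenever an MLE $\hat\alpha$ exists, it satisfies $|\hat\alpha_k|\leq m\binom n2\log2$ for all $k$.
\end{coro}

\begin{proof}
As noted in \cite{SR}, one graph cannot have both a node of degree $0$ and a node of degree $n-1$, so (A) fails when $m=1$. For the bound, every maximizer lies after scaling in $[c,1]^n$, and $c=2^{-m\binom n2}$.
\end{proof}

\paragraph{Relation with the original statement.}
Since $\sum_{k=0}^{n-1}\bar n_k=n$, condition (A) can be written as
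\begin{equation}\label{eq:A}
\bar n_k\neq0\quad(0\leq k\leq n-2)\qquad\text{and}\qquad\sum_{k=0}^{n-2}\bar n_k<n,
\end{equation}
and, for odd $n$, condition (B) can be written as
\begin{equation}\label{eq:B}
\sum_{k\text{ odd}}\bar n_k<n-1.
\end{equation}
Theorem 1 of \cite{SR} gives \eqref{eq:A} as the criterion for even $n$. For odd $n$ it gives \eqref{eq:A} together with
\begin{equation}\label{eq:old}
\bar n_k<n-1\quad\text{for each odd }k.
\end{equation}
The two theorems thus coincide for even $n$. They also coincide for $n=3$, where $1$ is the only odd degree. As \eqref{eq:B} implies \eqref{eq:old}, we have proved the necessity asserted in \cite{SR} for every $n$. The one remaining assertion, sufficiency of \eqref{eq:A} and \eqref{eq:old} for odd $n\geq5$, is false.

\begin{example}
Let $n=5$ and $m=3$. Observe a star with four edges, a path with two edges together with a disjoint edge, and a complete graph on four nodes together with an isolated node. The degree sequences are
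\[
(4,1,1,1,1),\qquad(2,1,1,1,1),\qquad(0,3,3,3,3),
\]
so $(\bar n_0,\dots,\bar n_4)=\frac13(1,8,1,4,1)$. Both \eqref{eq:A} and \eqref{eq:old} hold. However, only three observed nodes have even degree. Halving $p_0,p_2,p_4$ therefore always increases the likelihood, and there is no MLE. The coefficients $a_l$, asserted to be positive in the last step of the proof in \cite{SR}, are negative for this sample.

For any odd $n\geq5$, observe one copy of $R_{kl}$ for each odd $k$ and each even $l$ in $\{0,\dots,n-1\}$. Every degree occurs, and $\bar n_k=2<n-1$ for each odd $k$, so \eqref{eq:A} and \eqref{eq:old} hold. Each graph has exactly one node of even degree, so {\rm(B)} fails and there is no MLE.
\end{example}

\paragraph{Estimable parameters.}
When (A) fails, \cite{SR} proposes discarding the parameters of the missing degrees. Let $D$ be the set of observed degrees, and consider the submodel in which $p_j>0$ for $j\in D$ and $p_j=0$ otherwise. The same proof shows exactly when this submodel can be fitted.

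\begin{coro}
The MLE in the submodel exists if and only if {\rm(B)} holds. In particular, for a single observed network it exists unless exactly one node has even degree.
\end{coro}

\begin{proof}
Repeat the proof of Theorem \ref{thm} with the weights indexed by $D$. The analogue of (A) holds by the definition of $D$, and the graphs $R_k$ and $R_{kl}$ used for sufficiency have all their degrees in $D$. For necessity, $D$ contains an even $l$ when $n$ is odd, and $R_l$ takes the place of the empty graph. The last statement follows because the number of nodes of even degree in a graph has the parity of $n$.
\end{proof}

\end{document}
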